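# Simultaneous directional inference with each direction at the full level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence bounds on the numbers of positive and non-positive parameters that hold simultaneously for all subsets of $n$ parameters. Heller and Solari obtain such bounds by partitioning with adaptive local tests. We show that a simpler procedure is uniformly tighter: split the parameters by the sign of their estimates, and apply closed testing within each part at the full level $\alpha$. Suppose the $p$-values are independent and uniformly valid, as they are for independent statistics with monotone likelihood ratio. With the Fisher or modified Simes combining function and $\alpha\le 1/15$, the new bounds keep the unconditional coverage $1-(1-2^{-n})\alpha$ of partitioning. They can be larger by an amount proportional to $n$, and they need a quadratic rather than quartic number of local tests. For any other monotone combining function the error probability is at most $\alpha+\alpha^2$. We also prove a conjecture of Heller and Solari on overall bounds, for $\alpha\le e^{-2}$ and a class of combining functions that includes those of Fisher, Stouffer and Simes.

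## 1 Introduction

Suppose we want to learn the signs of real parameters $\theta_1,\dots,\theta_n$, such as the effects of one treatment in $n$ studies. For $I\subseteq[n]=\{1,\dots,n\}$ write $n^+(I)=|\{i\in I:\theta_i>0\}|$. We seek lower bounds $\ell^+(I)$ and $\ell^-(I)$ on the numbers of positive and non-positive parameters in $I$, with a small value of

$$
\mathrm{Err}_\theta=\mathbb P_\theta\big(\ell^+(I)>n^+(I)\ \text{ or }\ \ell^-(I)>|I|-n^+(I),\ \text{ for some } I\subseteq[n]\big).
$$

The set $I$ may then be chosen after seeing the data. Singletons give discoveries of individual signs.

### 1.1 Existing procedures

Shaffer (1980) and Finner (1999) gave conditions under which stepwise two-sided tests control directional errors. Bauer et al. (1986) observed that power is gained by asking only for positive and non-positive conclusions. Guo and Romano (2015) developed a Holm-type procedure for that formulation under uniform validity. These papers concern individual discoveries.

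Heller and Solari (2024), henceforth HS, obtained bounds for all $I$. They combined the post-hoc bounds of Goeman and Solari (2011) with the conditional $p$-values of Zhao et al. (2019). Their tightest bounds come from partitioning with adaptive local tests (AP). Their Proposition 4.2 (we use the arXiv numbering) states that AP with level $\alpha$ local tests satisfies

$$
\mathrm{Err}_\theta\le\alpha_n:=(1-2^{-n})\alpha ,
$$

and that it takes $O(|I|^2\max(1,|I^c|^2))$ local tests per set.

AP has a limitation. A claim about the parameters with positive estimates must survive tests that also include parameters with negative estimates. As a result, AP gives the same bounds as closed testing on all $n$ two-sided $p$-values whenever the estimates in $I$ share a sign (HS, Proposition 4.3).

Procedure E.1 of HS treats the two directions separately, but covers only $I=[n]$. For that set, HS also conjecture that ordinary partial conjunction tests may be used at level $\alpha$ in each direction, in place of the $\alpha/2$ of Jaljuli et al. (2023). Djordjilović et al. (2025) remove a related factor of two from the Bonferroni test of directional replicability, when more than $(n+1)/2$ concordant effects are required.

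### 1.2 Overview of the contributions

We show that the directions can be treated separately for all $I$ at once. We call the resulting procedure *split closed testing* (SCT). Its bounds are never below those of AP.

| Procedure | Sets $I$ | Bound on $\mathrm{Err}_\theta$ | Local tests per set |
|---|---|---|---|
| AP (HS) | all | $\alpha_n$ | $O(n^4)$ |
| Procedure E.1 (HS) | $[n]$ only | $\alpha_n$ | $O(n)$ |
| SCT, Fisher or modified Simes, $\alpha\le1/15$ | all | $\alpha_n$ | $O(n^2)$ |
| SCT, any combining function | all | $\alpha_n+\alpha_n^2$ | $O(n^2)$ |

The improvement has two costs. We assume uniform validity, whereas HS need only conditional validity; both follow from monotone likelihood ratio. Our guarantee is also unconditional, whereas AP is valid given the observed signs as well. Remark 4.1 shows that SCT cannot avoid either cost. That conditional procedures leave room for unconditional improvement is a theme of Goeman and Solari (2024).

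We give background in §2 and a general inequality in §3. The main result is in §4, the conjecture in §5, and an application in §6. Proofs are in Appendix A.

## 2 Background on simultaneous inference

**The $p$-values.** Let $p_i$ and $q_i=1-p_i$ be the $p$-values for the hypotheses $\theta_i\le0$ and $\theta_i>0$. Let $w_i$ be the one whose hypothesis is true. We assume:

- **(A1\*)** Each $w_i$ is uniformly valid: its distribution function $F_i$ is continuous, and $F_i(x)/x$ is non-decreasing on $(0,1]$.
- **(A2)** $p_1,\dots,p_n$ are independent.

Under monotone likelihood ratio $F_i$ is convex, so (A1\*) holds. As in HS, put
$$S^-=\{i:p_i\le1/2\},\qquad S^+=[n]\setminus S^-,\qquad y_i=2\min(p_i,q_i).$$
Thus $S^-$ contains the parameters that appear to be positive. We ignore the null event that some $p_i=1/2$.

**The combining function.** Write $y_U=(y_i)_{i\in U}$. The function $f$ equals $1$ on the empty list and satisfies:

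- **(A0)** $f$ is symmetric and non-decreasing in each argument, and it maps independent uniform variables to a valid $p$-value.

The main simulations of HS use two such functions. Fisher's is $\mathbb P(\chi^2_{2d}\ge-2\sum_{i=1}^d\log x_i)$. The modified Simes function (mSimes), adapted from Bogomolov (2023), is

$$
f(x_1,\dots,x_d)=\begin{cases}\min_j 2(W+1)x_{(j)}/j, & d\ge3,\\ \min_j d\,x_{(j)}/j,& d\le2,\end{cases}\qquad W=|\{i:x_i>1/2\}|.
$$

**Partitioning with adaptive tests.** AP retains $K$ as a candidate for the set of positive parameters if $f(y_{K\triangle S^-})>\alpha$, where $\triangle$ is the symmetric difference. Its bounds are

$$
\tilde\ell^+(I)=\min_{K\text{ retained}}|I\cap K|,\qquad \tilde\ell^-(I)=\min_{K\text{ retained}}|I\setminus K|. \tag{1}
$$

## 3 Closed testing in two directions

For $U\subseteq[n]$, let $\phi_U(x)\in\{0,1\}$ be a local test based on one-sided $p$-values $x_U$, with $\phi_\emptyset=0$. Apply closed testing once to $p$ and once to $q$. In the form given by Goeman et al. (2021), the bounds are

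$$
\ell^+(I)=\min\{|I\setminus U|:\phi_U(p)=0\},\qquad \ell^-(I)=\min\{|I\setminus U|:\phi_U(q)=0\}. \tag{2}
$$

We consider tests with the following properties.

- **(T1)** $\mathbb E\,\phi_U(u)\le\gamma$ for independent uniform $u_1,\dots,u_n$.
- **(T2)** $\phi_{U\cup\{j\}}(x)\le\phi_U(x)$ whenever $x_j>1/2$.
- **(T3)** $\phi_U(x)\le\phi_U(x')$ whenever each $x_i$, $i\in U$, lies between $x_i'$ and $1/2$ and differs from $1/2$.

For $\gamma<1/2$, the Bonferroni and Simes tests are examples. So are the adaptive tests of §4. The union bound gives $\mathrm{Err}_\theta\le2\gamma$, but the second direction costs much less.

**Proposition 3.1.** *Under (A1\*), (A2) and (T1)–(T3), the bounds (2) satisfy $\mathrm{Err}_\theta\le\gamma+\gamma^2$ for every $\theta$.*

The proof reduces the problem to uniform $p$-values. Reflecting them turns an error in either direction into a rejection by one and the same local test.

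**Remark 3.1.** The bound is sharp. Take $n=2$, $\gamma<1/2$, $\phi_{\{i\}}(x)=1\{x_i\le\gamma\}$ and $\phi_{\{1,2\}}=\phi_{\{2\}}$. In the normal model with $\theta_1>0=\theta_2$, an error occurs if $p_2\le\gamma$ or if $\max(q_1,q_2)\le\gamma$. These events are disjoint, and their total probability tends to $\gamma+\gamma^2$ as $\theta_1\downarrow0$.

## 4 A uniform improvement over partitioning with adaptive tests

**Procedure 4.1 (Split closed testing).**

*Step 1.* Split $[n]$ into $S^-$ and $S^+$.

*Step 2.* Apply closed testing at level $\alpha$ within each part, and report
$$
\begin{aligned}
\hat\ell^+(I)&=\min\{|(I\cap S^-)\setminus U|:\ U\subseteq S^-,\ f(y_U)>\alpha\},\\
\hat\ell^-(I)&=\min\{|(I\cap S^+)\setminus U|:\ U\subseteq S^+,\ f(y_U)>\alpha\}.
\end{aligned}
$$

**Theorem 4.1.** *Assume (A0), (A1\*) and (A2).*

*(a) For all data and all $I$, $\hat\ell^+(I)\ge\tilde\ell^+(I)$ and $\hat\ell^-(I)\ge\tilde\ell^-(I)$. Each SCT bound takes at most $(|I|+1)(|I^c|+1)$ evaluations of $f$.*

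*(b) If $f$ is the Fisher or the mSimes function and $\alpha\le1/15$, then for all $n$ and $\theta$ SCT satisfies*
$$\mathrm{Err}_\theta\le(1-2^{-n})\alpha .$$

*(c) For every $f$ and $\alpha$, SCT satisfies $\mathrm{Err}_\theta\le\alpha_n+\alpha_n^2$.*

For 95% confidence, HS may run AP at level $0.05/(1-2^{-n})$. This is at most $1/15$ for $n\ge2$, so in case (b) SCT can run at the same level and still dominates AP.

With Fisher's function and uniform $p$-values at $\theta=0$, both procedures have error exactly $\alpha_n$. So (b) is sharp, and the gain cannot be obtained by raising the level of AP. For other combining functions, (c) shows that level $0.0477$ gives 95% confidence.

The next result shows that the gain can be of order $n$.

**Proposition 4.2.** *Use Fisher's function, fix $\alpha\le1/15$, and let $p_i=1-\Phi(X_i)$ with independent $X_i\sim N(\theta_i,1)$. Let $\lfloor\rho n\rfloor$ parameters equal $\mu>0$ and the rest be zero. For every sufficiently small $\rho>0$ there is $c>0$ such that, with probability tending to one,*
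$$\tilde\ell^+(I)=0\ \text{ for all } I\subseteq S^-,\qquad\text{while}\qquad \hat\ell^+(S^-)\ge cn .$$

**Remark 4.1.** Conditional validity does not suffice for Theorem 4.1. Let half of the parameters be positive and half negative. Let each $w_i$ be an equal mixture of the uniform laws on $[0,1/2]$ and $[1-\eta,1]$, which is conditionally valid. As $\eta\to0$, Fisher's test rejects every set containing a correctly signed estimate, and the error of SCT tends to $1-(1-\alpha_{n/2})^2$.

Nor does the theorem hold given the signs. Take $n=2$, $\theta_1=0$ and $\theta_2\downarrow0$ in the normal model. Given $S^-=\{1\}$, the error tends to $2\alpha-\alpha^2$.

## 5 Overall bounds from unconditional tests

Let $p^{r/n}=f(p_{(r)},\dots,p_{(n)})$ and $q^{r/n}=f(q_{(r)},\dots,q_{(n)})$ be the partial conjunction $p$-values, equal to $1$ for $r=n+1$. Testing each sequence in order at level $\alpha$ gives lower bounds on $t=n^+([n])$ and on $n-t$. HS (Appendix E.1) conjecture that, for a large class of combining functions and in particular in continuous exponential families,

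$$
\mathbb P_\theta\big(p^{(t+1)/n}\le\alpha\big)+\mathbb P_\theta\big(q^{(n-t+1)/n}\le\alpha\big)\le\alpha. \tag{3}
$$

This implies joint coverage $1-\alpha$ for the two bounds.

**Theorem 5.1.** *Assume (A0), (A1\*), (A2) and $\alpha\le e^{-2}$. If the tests $\phi_U(x)=1\{f(x_U)\le\alpha\}$ satisfy (T2), then (3) holds for every $\theta$. This covers the Fisher, Stouffer, Simes and Bonferroni functions.*

**Remark 5.1.** Some restriction on $f$ is necessary. Take $f(x_1,\dots,x_d)=(\max_i x_i)^d$, $n=2t$ and $1-\eta=\alpha^{1/t}$. Let every $w_i$ be uniform on $[\eta,1]$, so that (A1\*) holds. Each term in (3) equals $\{(1-2\eta)/(1-\eta)\}^t$, so the sum tends to $2\alpha$ as $t\to\infty$.

## 6 Application: subgroup analysis

HS analyse the four breast cancer subgroups of Gail and Simon (1985). There $S^-=\{1\}$ and $y=(0.0403,\,0.1020,\,0.4451,\,0.0068)$. Take $\alpha=0.05$ and either Fisher or mSimes.

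We have $y_1\le\alpha$, and every subset of $S^+$ containing $4$ has a combined $p$-value below $0.021$. So SCT concludes that $\theta_1>0$ and $\theta_4\le0$.

AP cannot conclude that $\theta_1>0$, because $f(y_1,y_3)$ is $0.090$ for Fisher and $0.081$ for mSimes. HS reach that conclusion with a procedure designed for qualitative interactions, which reports nothing unless both directions are significant. SCT has no such requirement.

## 7 Concluding remarks

For independent statistics with monotone likelihood ratio, SCT with Fisher or mSimes can replace AP whenever unconditional coverage of 95% or more is wanted. We have not removed the term $\alpha_n^2$ for every combining function. Remark 3.1 shows that doing so requires more than (T1)–(T3). Like AP, SCT draws non-positive rather than strictly negative conclusions. Our proofs do not cover dependent $p$-values.

## A Proofs

### A.1 A representation of uniformly valid $p$-values

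**Lemma A.1.** *Under (A1\*) and (A2), one can construct $w_1,\dots,w_n$ together with a random set $M\subseteq[n]$ and independent uniform variables $u_1,\dots,u_n$, independent of $M$, so that almost surely:*

- *$w_i>1/2$ if $i\notin M$;*
- *$u_i\le w_i<1/2$ if $i\in M$ and $u_i<1/2$;*
- *$w_i=u_i$ if $i\in M$ and $u_i>1/2$.*

*Proof.* Fix $i$ and let $\lambda=2F_i(1/2)$. By (A1\*), $\lambda\le1$ and $F_i(x)\le\lambda x$ on $[0,1/2]$. For $1/2\le x<x'$,
$$F_i(x')-F_i(x)\ge(x'-x)F_i(x)/x\ge\lambda(x'-x).$$
So on $(1/2,1]$ the law of $w_i$ is $\lambda$ times Lebesgue measure plus a non-negative measure $\nu$ of mass $1-\lambda$.

Put $i$ in $M$ with probability $\lambda$. If $i\in M$, set $w_i=F_i^{-1}(\lambda u_i)\in[u_i,1/2)$ when $u_i<1/2$, and set $w_i=u_i$ otherwise. If $i\notin M$, draw $w_i$ from $\nu/(1-\lambda)$. Then $w_i$ has distribution function $F_i$. Carry this out independently for each $i$. ∎

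From now on $K=\{i:\theta_i>0\}$, $A=M\cap K$ and $B=M\setminus K$. Let $p_i^0=u_i$ for $i\notin K$ and $p_i^0=1-u_i$ for $i\in K$, and let $q_i^0=1-p_i^0$. Given $M$, each of the vectors $p^0$ and $q^0$ has independent uniform coordinates. For $i\in M$, $p_i$ lies between $p^0_i$ and $1/2$, and $q_i$ lies between $q_i^0$ and $1/2$.

### A.2 Proof of Proposition 3.1

If $\phi_U(p)=0$ for some $U\supseteq K^c$, then $\ell^+(I)\le|I\setminus U|\le n^+(I)$ for all $I$. So an error of $\ell^+$ requires $\phi_U(p)=1$ for all $U\supseteq K^c$. In that case, for $B\subseteq U\subseteq M$,
$$1=\phi_{U\cup K^c}(p)\le\phi_U(p)\le\phi_U(p^0).$$
The first inequality is (T2), since $p_i>1/2$ on $K^c\setminus M$. The second is (T3). The same argument applies to $\ell^-$. Hence any error implies $E^+\cup E^-$, where

$$
E^+=\{\phi_U(p^0)=1\text{ for all }B\subseteq U\subseteq M\},\qquad
E^-=\{\phi_U(q^0)=1\text{ for all }A\subseteq U\subseteq M\}. \tag{4}
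$$

Condition on $M$. Both $p^0$ and $q^0$ are distributed as $u$, so
$$
\mathbb P(E^+)+\mathbb P(E^-)\le\mathbb E\big[\phi_M(u)\{\phi_B(u)+\phi_A(u)\}\big]\le\mathbb E\,\phi_M(u)+\mathbb E\big[\phi_A(u)\phi_B(u)\big].
$$
The sets $A$ and $B$ are disjoint, so $\phi_A(u)$ and $\phi_B(u)$ are independent. By (T1) the right side is at most $\gamma+\gamma^2$. ∎

### A.3 Closed testing with uniform $p$-values

In this subsection the $y_i$ are independent and uniform. Let $T$ and $C$ be disjoint sets of sizes $b$ and $a$, and put $m=a+b$. The probability that closed testing on $T\cup C$ rejects $T$ is
$$h(b,a)=\mathbb P\big(f(y_U)\le\alpha\text{ for all }T\subseteq U\subseteq T\cup C\big).$$
Note that $h(0,a)=0$ and $h(b,0)\le\alpha$.

**Lemma A.2.** *For Fisher's function, $\alpha\le1/15$ and $b\ge1$, we have $h(b,a)\le\alpha b/m$.*

*Proof.* Let $z_i=-\log y_i$ and $Z_U=\sum_{i\in U}z_i$. Fisher's test rejects $U$ when $Z_U\ge c_{|U|}$, where $c_k$ is the upper $\alpha$ quantile of the Gamma$(k,1)$ law. Put $\delta_k=c_{k+1}-c_k$ and $g_j(x)=x^je^{-x}/j!$.

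*Critical values.* The Gamma$(k,1)$ law has density $g_{k-1}$ and survival function $\sum_{j<k}g_j$. Hence $\int_{c_k}^{c_{k+1}}g_k=g_k(c_k)$, that is,
$$\int_0^{\delta_k}(1+x/c_k)^ke^{-x}\,dx=1. \tag{5}$$
Thus $\delta_k$, like $c_k$, increases as $\alpha$ decreases.

Suppose $\eta=1-k/c_k\ge0$. The integrand in (5) is at most $e^{-\eta x}$, so $\delta_k\ge-\log(1-\eta)/\eta\ge1+\eta/2$, with the ratio read as $1$ at $\eta=0$. Since $c_1=\log(1/\alpha)$, induction gives, for every $\alpha\le1/e$,
$$c_k\ge k,\qquad \delta_k\ge1+\tfrac12(1-k/c_k)\ge 1. \tag{6}$$

At $\alpha=1/15$, the values of $c_1,\dots,c_4$ to three decimals are $2.708,\ 4.393,\ 5.898,\ 7.317$. By (6), $c_k\ge k+3.3$ for $k\ge4$. Therefore, for all $\alpha\le1/15$,
$$1-(k-1)/c_k\ge r_k,\qquad\delta_k\ge d_k,$$
where the decreasing sequences $r_k$ and $d_k$ are as follows, with $s=1/(k+3.3)$.

| | $k=1$ | $k=2$ | $k=3$ | $k\ge4$ |
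|---|---|---|---|---|
| $r_k$ | $1$ | $0.77$ | $0.66$ | $4.3s$ |
| $d_k$ | $1.68$ | $1.5$ | $1.4$ | $1+1.65s$ |

Let $G(d)=1-(1+d)e^{-d}$. We claim that
$$r_kG(d_k)\ge1/(k+1)\quad\text{for all }k\ge1. \tag{7}$$
For $k=1,2,3$ the left side exceeds $0.5005$, $0.34$ and $0.26$. For $k\ge4$ we have $s\le0.137$ and $k+1=(1-2.3s)/s$. Also $G(1)>0.264$, and $G'>0.35$ on $[1,1.25]$. Hence
$$(k+1)r_kG(d_k)\ge4.3(1-2.3s)(0.264+0.57s)=4.3(0.264-0.0372s-1.311s^2)>1.007 .$$

*Adding one index to $C$.* Closed testing rejects $T$ exactly when $Z_T\ge L$, where
$$L=\max_{V\subseteq C}\,(c_{b+|V|}-Z_V)\ge c_b .$$
Add to $C$ one index, with exponential value $z$. Using the maximizing $V$ with and without the new index shows that $L$ increases by at least $(d_m-z)_+$.

On $[c_b,\infty)$ we have $g_{j-1}/g_j\le(b-1)/c_b$ for $1\le j<b$. Summing a geometric series shows that the hazard rate of $Z_T$ there is at least $1-(b-1)/c_b\ge r_m$. Since $Z_T$, $L$ and $z$ are independent,
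$$h(b,a+1)\le h(b,a)\,\mathbb E\,e^{-r_m(d_m-z)_+}\le h(b,a)\{1-r_mG(d_m)\}\le h(b,a)\frac m{m+1}.$$
The second inequality uses $e^{-rx}\le1-r(1-e^{-x})$ for $r\in[0,1]$, together with $\mathbb E\,e^{-(d-z)_+}=1-G(d)$. The third is (7). Induction on $a$ completes the proof. ∎

**Lemma A.3.** *Let $\varepsilon_2=1$, $\varepsilon_m=0.1$ for $m>30$, and $\varepsilon_m=0$ otherwise. For mSimes, $\alpha\le1/15$ and $a,b\ge1$,*
$$h(b,a)\le\alpha\frac bm+\varepsilon_m\alpha^2\frac{ab}{m(m-1)}. \tag{8}$$

*Proof.* Direct calculation gives $h(1,1)=(\alpha+\alpha^2)/2$, so assume $m\ge3$. Let $W$ count the values above $1/2$ in $T\cup C$, and put $\sigma=\alpha/\{2(W+1)\}$. Let $R$ be the largest $j\ge0$ such that at least $j$ values in $T$ are at most $j\sigma$.

*The event $R\ge1$.* We use the leave-one-out argument of Benjamini et al. (2006) and Blanchard and Roquain (2008). Exactly $R$ values in $T$ are at most $\tau=R\sigma$. So, with $0/0=0$,
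$$1\{R\ge1\}=\sum_{i\in T}\sigma\,\frac{1\{y_i\le\tau\}}{\tau}.$$
Fix all values except $y_i$. Then $\tau$ is non-increasing in $y_i$, so $\{y_i\le\tau\}$ is an interval from $0$ to some $y^*$, on which $\tau\ge y^*$. The fraction therefore has conditional mean at most one. Also $\sigma\le\alpha/\{2(W_{-i}+1)\}$, where $W_{-i}\sim\mathrm{Bin}(m-1,1/2)$ is the count without $i$. Since $\mathbb E(W_{-i}+1)^{-1}=2(1-2^{-m})/m$,
$$\mathbb P(R\ge1)\le(1-2^{-m})\,\alpha b/m. \tag{9}$$

*The event that $T$ is rejected and $R=0$.* Let $V=\{i\in C:y_i>1/2\}$. Let $U$ consist of $T$ and the indices of the $\max(|V|,3-b)$ largest values in $C$. Then $|U|\ge3$, and $U$ contains all $W$ values above $1/2$. Since $U$ is rejected and $R=0$,
$$\text{some value in }U\cap C\text{ is at most }|U|\sigma. \tag{10}$$

Suppose first that $b+|V|\ge3$. Then $U\cap C=V$, and (10) gives $2\le W+1<\alpha m$. This requires $m>2/\alpha\ge30$. By Hoeffding's inequality its probability is at most
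$$e^{-2m(1/2-1/15)^2}\le e^{-3m/8}\le\frac{0.4}{m^3}\le0.1\,\alpha^2\frac{ab}{m(m-1)}, \tag{11}$$
where the last step uses $\alpha>2/m$ and $ab\ge m-1$.

Otherwise $|U|=3$, and there are three cases.

1. $b=2$ and $V=\emptyset$. Simes' test rejects $T$, which would give $R\ge1$ if $W=0$. So $\sigma\le\alpha/4$, and by (10) all values in $C$ are at most $3\alpha/4\le1/20$. The probability is at most $\alpha\,20^{2-m}$.
2. $b=1$ and $|V|=1$. Here $\sigma=\alpha/4$. Simes' test rejects $T\cup V$, so the value in $T$ lies in $(\alpha/4,\alpha/2]$. By (10) all values in $C\setminus V$ are at most $1/20$. The probability is at most $\alpha(m-1)20^{2-m}/8$.
3. $b=1$ and $V=\emptyset$. The value in $T$ lies in $(\alpha/2,\alpha]$. Simes' test on pairs then forces all values in $C$ to be at most $\alpha$. The probability is at most $\alpha\,15^{1-m}/2$.

For either value of $b$, the applicable bounds sum to at most $2^{-m}\alpha b/m$. Indeed, at $m=3$ this reads $1/20\le1/12$ and $1/80+1/450\le1/24$. Increasing $m$ by one divides each bound by more than $13$, and divides $2^{-m}/m$ by less than $3$. Adding these terms to (9) and (11) gives (8). ∎

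### A.4 Proof of Theorem 4.1

*(a)* Let $U\subseteq S^-$ satisfy $f(y_U)>\alpha$. Then AP retains $S^-\setminus U$, so (1) gives $\tilde\ell^+(I)\le|(I\cap S^-)\setminus U|$. If instead $U\subseteq S^+$, then AP retains $S^-\cup U$, so $\tilde\ell^-(I)\le|(I\cap S^+)\setminus U|$. Minimizing over $U$ gives the two inequalities.

For the computation, fix $|U\cap I|$ and $|U\setminus I|$. By (A0), $f(y_U)$ is largest when $U$ takes the largest available values inside and outside $I$. One evaluation for each pair of sizes therefore suffices.

*(c)* The SCT bounds are the bounds (2) for the adaptive tests
$$\phi_U(x)=1\{f(2x_i:\ i\in U,\ x_i\le1/2)\le\alpha\}.$$
These satisfy (T2) with equality, and they satisfy (T3) by monotonicity. For uniform $x$, the list passed to $f$ is empty with probability $2^{-|U|}\ge2^{-n}$. Given its index set, its entries are independent and uniform. So (T1) holds with $\gamma=\alpha_n$, and Proposition 3.1 applies.

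*(b)* Condition on $M$ and let $k=|M|$. It suffices to show that the events (4) satisfy $\mathbb P(E^+\cup E^-)\le(1-2^{-k})\alpha$. This is immediate for $k\le1$, so let $k\ge2$.

The set $S=\{i\in M:p_i^0\le1/2\}$ is a uniformly random subset of $M$. It is independent of the values $2\min(p_i^0,q_i^0)$, which are independent and uniform. Given $S$, the events $E^+$ and $E^-$ depend on disjoint sets of these values. They are therefore independent, with probabilities
$$h^+=h(|B\cap S|,|A\cap S|),\qquad h^-=h(|A\setminus S|,|B\setminus S|).$$

Put $X=\alpha|B\cap S|/|S|$ and $Y=\alpha|A\setminus S|/|M\setminus S|$, with $0/0=0$. On $[0,1]^2$ the function $x+y-xy$ is non-decreasing and 1-Lipschitz in each argument. Hence
$$\mathbb P(E^+\cup E^-\mid S)\le X+Y-XY+(h^+-X)_++(h^--Y)_+ . \tag{12}$$

Let $\omega=|A||B|/\{k(k-1)\}$. Given $|S|$, a random element of $S$ is uniform on $M$, and so is a random element of $M\setminus S$. One element from each set forms a uniform ordered pair of distinct elements of $M$, as do two distinct elements from the same set. Therefore
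$$\mathbb E(X+Y)=(1-2^{-k})\alpha,\qquad\mathbb E(XY)=(1-2^{1-k})\,\omega\alpha^2 .$$
For the same reason, Lemmas A.2 and A.3 show that each of the last two terms in (12) has mean at most $\omega\alpha^2\,\mathbb E\,\varepsilon_{|S|}$. Thus
$$\mathbb P(E^+\cup E^-)\le(1-2^{-k})\alpha+\omega\alpha^2\big\{2\,\mathbb E\,\varepsilon_{|S|}-(1-2^{1-k})\big\}.$$
Finally,
$$2\,\mathbb E\,\varepsilon_{|S|}\le k(k-1)2^{-k}+0.2\cdot1\{k>30\}\le1-2^{1-k},$$
because $k(k-1)+2\le2^k$ for $k\ge2$, and $k(k-1)+2\le0.8\cdot2^k$ for $k>30$. ∎

### A.5 Proof of Proposition 4.2

Let $z_i=-\log y_i$ and $\Delta=\mathbb E_\mu[(z_i-1)1\{p_i\le1/2\}]$. The density of $p_i$ under $\mu$ is strictly decreasing, so $\Delta>0$. Take $\rho$ small enough that $\rho\Delta<(1-\rho)/(2e)$. By the law of large numbers,
$$\sum_{i\in S^-}(z_i-1)=n\rho\Delta+o_P(n),\qquad\sum_{i\in S^+}(1-z_i)_+\ge\frac{n(1-\rho)}{2e}+o_P(n).$$
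Let $J=\{i\in S^+:z_i<1\}$ and $U=S^-\cup J$. With probability tending to one, $Z_U<|U|\le c_{|U|}$, using (6). Then AP retains $J$, so $\tilde\ell^+(I)=0$ for all $I\subseteq S^-$.

Now let $U\subseteq S^-$ omit at most $cn$ elements of $S^-$. By the Cauchy–Schwarz inequality, uniformly in such $U$,
$$Z_U-|U|\ge n\rho\Delta-\Big(cn\sum_{i=1}^nz_i^2\Big)^{1/2}+o_P(n).$$
The average of the $z_i^2$ converges to a finite limit. So for small $c$, the right side exceeds $n\rho\Delta/2$ with probability tending to one. Chebyshev's inequality gives $c_k\le k+\sqrt{k/\alpha}$. All such $U$ are then rejected, and $\hat\ell^+(S^-)\ge cn$. ∎

### A.6 Proof of Theorem 5.1

We use the following case of Finner's (1992) inequality. Suppose each of $N$ events is determined by a specified subset of a family of independent variables, and each variable belongs to exactly $r$ of these subsets. If every event has probability at most $\alpha$, their intersection has probability at most $\alpha^{N/r}$.

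By (A0), the event $D=\{p^{(t+1)/n}\le\alpha\}$ means that $\phi_U(p)=1$ for all $U$ of size $n-t=|K^c|$. Condition on $M$, and put $a=|A|$, $b=|B|$ and $B'=K^c\setminus M$. Let $J=\{i\in A:p_i>1/2\}$. Its size $j$ has the $\mathrm{Bin}(a,1/2)$ law, and $J$ is independent of $u_B$. All $p_i$ with $i\in J\cup B'$ exceed $1/2$.

If $j\ge b$, then $J\cup B'$ contains a set of size $n-t$. By (T2) this set is not rejected, so $D$ fails. In particular $D$ fails when $b=0$.

If $j<b$, then on $D$ every $V\subseteq B$ of size $b-j$ satisfies
$$1=\phi_{V\cup J\cup B'}(p)\le\phi_V(p)\le\phi_V(u).$$
Here we used (T2), and then $p_i\ge u_i$ on $B$. Finner's inequality gives $\mathbb P(D\mid M,J)\le\alpha^{b/(b-j)}$. For $1\le j<b$,
$$\alpha^{j/(b-j)}\le e^{-2j/(b-1)}\le\Big(\frac{b-1}{b+1}\Big)^j .$$
So for $b\ge1$ and every $j$, we have $\mathbb P(D\mid M,J)\le\alpha\{(b-1)/(b+1)\}^j$, with $0^0=1$. Averaging over $j$ and applying Bernoulli's inequality,
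$$\mathbb P(D\mid M)\le\alpha\Big(\frac b{b+1}\Big)^a\le\alpha\,\frac b{a+b}.$$
By symmetry, the second event in (3) has conditional probability at most $\alpha a/(a+b)$, and it fails when $a=0$. Adding the two bounds proves (3).

It remains to check (T2) for the four functions. A $p$-value above $1/2$ adds less than $\log2$ to Fisher's statistic, while the critical value grows by at least $1$, by (6). It adds a negative term to Stouffer's sum, whose critical value is positive and increasing in the number of terms. For Simes and Bonferroni, it lowers all thresholds and cannot itself fall below one of them. ∎
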